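# Probabilistic Safety Regions with Conditional Guarantees: Exact Confidence and Optimal Sample Size for Finite Families of Scalable Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic safety region is a set of inputs on which unsafe behaviour is certified to be rare. The scaling theorem of Carlevaro, Alamo, Dabbene and Mongelli bounds the joint probability of being unsafe and inside the region, and a union bound extends it to a finite family of classifiers. We strengthen the guarantee to the probability of being unsafe *given* that the input is in the region, and determine its exact worst-case confidence. Our main result characterizes the calibration size needed to certify any prescribed collection of region sizes and risks. Its lower bound holds for all procedures, and matches the upper bound in the leading constant when the risk level is small or the family is of moderate size. For very large families we show that the union bound is suboptimal, even for the original joint guarantee, and give a rule with the optimal constant.

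## I. Introduction and Problem Formulation

Learned classifiers are increasingly used to decide when a vehicle, a medical device or a network may operate without supervision. Such a decision needs a quantitative certificate. Carlevaro, Alamo, Dabbene and Mongelli [1] obtain one by shrinking the set that a classifier declares safe until it contains at most $r-1$ unsafe points of an i.i.d. calibration set of size $n$. With $y=-1$ denoting an unsafe outcome, their main theorem states that the resulting set $S$ satisfies

$$\Pr\{y=-1\text{ and }x\in S\}\le\varepsilon \tag{1}$$

with confidence $1-\mathrm B(r-1;n,\varepsilon)$, where $\mathrm B$ is the binomial distribution function. For $m$ classifiers, the confidence becomes $1-m\mathrm B(r-1;n,\varepsilon)$.

A system that operates only inside $S$ needs the stronger property

$$\Pr\{y=-1\mid x\in S\}\le\varepsilon . \tag{2}$$

This is also how safety regions are described informally in [1], [2]. The difference can be large. If the labels are fair coins independent of $x$, every set of probability $2\varepsilon$ satisfies (1) and has conditional risk $1/2$. The argument of [1] does not yield (2), because conditional risk need not decrease when the set shrinks.

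We ask with what confidence (2) can be certified over a finite family of classifiers, and how many samples any procedure needs to certify the regions that deserve it.

### A. Contribution

We keep the sets of [1] and accept one only if it contains a prescribed quota of safe points.

- Theorem 1 gives the exact worst-case confidence of such a rule for any continuous monotone safety specification. It contains the main theorem of [1] and covers (2).
- Theorem 2 shows that, for (2), the confidences of $m$ arbitrarily dependent classifiers multiply, and that this is sharp.
- Theorem 3, the main result, gives a necessary condition and a sufficient condition of the same form on $n$. For example, certifying regions of probability $t$ and risk $q$ with $t\,\mathrm{kl}(q,\varepsilon)\ge d$, over $m$ classifiers and $N$ scales of $t$, takes about $\ln(mN/\delta)/d$ samples, with leading constant one.
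- Theorem 4 gives the optimal constant when $\ln m$ is comparable to $\ln(1/\delta)$. For both (1) and (2), it can be strictly smaller than the constant of any union bound over the classifiers.

### B. Related works

The order statistics behind (1) also underlie probabilistic scaling [3], training-conditional conformal prediction [4] and Neyman–Pearson calibration [5].

Property (2) is studied as *selective risk* control. Common certificates test finitely many thresholds, by a union bound or in a fixed sequence [6]–[9]. The lower bound in [8] concerns one particular construction. *Chiseling* [10] tests a shrinking sequence of regions with conditionally valid tests.

The closest work is by Rava and Gang [11]. For classwise selective errors they control a ratio of two tail probabilities, uniformly over pairs of thresholds, by the exact crossing probability of a Bernoulli walk. Once the data are represented as in Property 1 below, the single-classifier bound in Theorem 1(iii) is in substance theirs, and we claim no novelty for it. To our knowledge, the statement for general specifications and Theorems 2–4 are new. The lower bound of Theorem 3 applies to all these methods whenever they output sets from the given family.

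Several ideas in the proofs are classical. The product in Theorem 2 has the form of Šidák's correction [12]. Theorem 3 uses peeling as in [13] and the truncated second moment method of minimax testing [14]. Iterated-logarithm costs of adaptation go back to Farrell [15]. The rule in Theorem 4 combines Hoeffding's divergence test [16], the Berger–Boos treatment of a nuisance parameter [17] and the Berk–Jones statistic [18]. The linear boundary in Example 2 is in the spirit of [19].

### C. Notation and probabilistic tools

We write $[m]=\{1,\dots,m\}$, $D(\cdot\|\cdot)$ for relative entropy, and

$$\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ \ge\ (\sqrt a-\sqrt b)^2 .$$

We use four standard facts.

- *Chernoff's bound.* If $X\sim\mathrm{Bin}(k,p)$, the event $\{X\ge kp,\ k\,\mathrm{kl}(X/k,p)\ge g\}$ has probability at most $e^{-g}$. The same holds with $X\le kp$.
- *Ville's inequality.* A nonnegative supermartingale started at 1 ever reaches $c$ with probability at most $1/c$.
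- *Harris' inequality* [20]. Two increasing events of independent Bernoulli variables are nonnegatively correlated.
- *Tensorization* [21]. The maximal correlation of a pair $(X,Y)$ is the supremum of the correlations of $f(X)$ and $g(Y)$. For independent pairs $(X_i,Y_i)$, the maximal correlation of the two vectors is the largest of those of the pairs.

## II. Scalable Classifiers and Certified Sets

### A. Scalable classifiers and quota rules

A scalable classifier [1] is a function $f(x,\rho)$ that is continuous and strictly increasing in $\rho$ and changes sign at some $\bar\rho(x)$. Its *candidates* are the nested sets

$$S(\rho)=\{x\in\mathcal X:\bar\rho(x)>\rho\},\qquad -\infty\le\rho<\infty .$$

Any measurable $\bar\rho$ can occur, through $f(x,\rho)=\rho-\bar\rho(x)$, and ties are allowed. All classifiers are fixed before the i.i.d. calibration set $\{(x_i,y_i)\}_{i=1}^n$ is drawn.

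For a set $S$, let

$$s(S)=\Pr\{y=+1,\ x\in S\},\qquad u(S)=\Pr\{y=-1,\ x\in S\}.$$

Let $J(S)$ and $U(S)$ be the numbers of safe and unsafe calibration points in $S$.

**Definition 1 (Specification).** A specification is a continuous nondecreasing function $h:[0,1]\to[0,\infty)$ with $h(0)<1$. A set is *admissible* if $u(S)\le h(s(S))$.

For $\varepsilon\in(0,1)$, the *joint* specification $h\equiv\varepsilon$ is (1). The *conditional* specification $h(s)=\varepsilon s/(1-\varepsilon)$ is (2), with null sets counted as admissible.

**Definition 2 (Quota rule).** A quota is a sequence $a_0\le a_1\le\cdots$ in $\{0,1,\dots,\infty\}$. It *certifies* a candidate $S$ if $J(S)\ge a_{U(S)}$. The output $\hat S$ is the largest certified candidate, or $\emptyset$ if there is none.

Let $S^{(r)}$ be the largest candidate with $U\le r-1$. This is the region of [1] with discarding parameter $r$. If $S$ is certified, so is $S^{(U(S)+1)}\supseteq S$. Hence $\hat S$ is found by one scan through $S^{(1)},S^{(2)},\dots$

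### B. Probabilistic safety regions with exact confidence

The following representation places the safe points at one end of the unit interval and the unsafe points at the other.

**Property 1 (Uniform representation).** *Fix a classifier and a distribution. On an enlarged probability space there are variables $Z_i$, uniform on $(0,1)$, such that the triples $(x_i,y_i,Z_i)$ are i.i.d. and, almost surely, for every $i$ and every candidate $S$,*

$$y_i=+1,\ x_i\in S\iff Z_i<s(S),\qquad\quad y_i=-1,\ x_i\in S\iff Z_i>1-u(S).$$

Put $N_+(z)=\#\{i:Z_i<z\}$ and $N_-(z)=\#\{i:Z_i>1-z\}$, and define

$$\pi_n(a,h)=\Pr\big\{N_+(s)\ge a_{N_-(h(s))}\text{ for some }s\ge0\text{ with }s+h(s)<1\big\}. \tag{3}$$

This number depends on neither the classifier nor the distribution.

**Theorem 1 (Exact confidence).** *Let $h$ be a specification and $a$ a quota.*

*(i) With probability at least $1-\pi_n(a,h)$, every certified candidate is admissible. The supremum of $\Pr\{\hat S\text{ is inadmissible}\}$ over classifiers and distributions equals $\pi_n(a,h)$.*

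*(ii) If $h\equiv\varepsilon$, $a_v=0$ for $v<r$ and $a_v=\infty$ for $v\ge r$, then $\hat S=S^{(r)}$ and $\pi_n(a,h)=\mathrm B(r-1;n,\varepsilon)$.*

*(iii) For the conditional specification, $\pi_n(a,h)$ equals*

$$\pi_n(a):=\Pr\{k-V_k\ge a_{V_k}\text{ for some }0\le k\le n\}, \tag{4}$$

*where $V_k$ is the sum of the first $k$ terms of an i.i.d. Bernoulli$(\varepsilon)$ sequence.*

The proofs are in Appendix A. Case (ii) recovers the main theorem of [1]. Probability (4) is computed in $O(n^2)$ operations by propagating the law of $V_k$ and removing the states that meet the quota.

### C. Examples of quota rules

Both examples concern the conditional specification.

**Example 1 (One discarding parameter).** Fix $r\le k\le n$. Let $a_v=k-r+1$ for $v<r$ and $a_v=\infty$ otherwise. The walk meets this quota exactly when $V_k\le r-1$, so $\pi_n(a)=\mathrm B(r-1;k,\varepsilon)$. Thus, returning the region of [1] only when it contains at least $k-r+1$ safe points guarantees (2) with confidence $1-\mathrm B(r-1;k,\varepsilon)$.

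**Example 2 (Data-driven discarding).** Let $a_v=a_0+cv$ with positive integers $a_0,c$. If $z\in(0,1)$ satisfies $1-\varepsilon+\varepsilon z^{c+1}\le z$, then $z^{-(k-V_k-cV_k)}$ is a supermartingale. Ville's inequality gives $\pi_n(a)\le z^{a_0}$ for every $n$.

## III. Finite Families of Hyperparameters

We now have $m$ classifiers $\bar\rho_1,\dots,\bar\rho_m$, one for each value of the hyperparameters, and a single calibration set.

### A. Exact confidence for finite families

**Theorem 2 (Product formula).** *Consider the conditional specification. Give classifier $\ell$ a quota $a^{(\ell)}$ with $a^{(\ell)}_0\ge1$. For every distribution, all certified candidates of all classifiers are admissible with probability at least*

$$\prod_{\ell=1}^m\big(1-\pi_n(a^{(\ell)})\big). \tag{5}$$

*If each quota has finitely many finite terms, then (5) is constant for large $n$, and the worst-case probability converges to it as $n\to\infty$.*

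The proof is in Appendix B. Any certified set may therefore be selected, for instance the one with the most safe calibration points, as in [1].

**Remark 1.** The product formula is false for the joint specification. Take $r=1$, $\varepsilon<1/2$, and two classifiers that rank first two disjoint unsafe sets of probability just above $\varepsilon$. The failure probability approaches at least $2(1-\varepsilon)^n-(1-2\varepsilon)^n$, which exceeds $1-(1-(1-\varepsilon)^n)^2$.

### B. Main result: the optimal size of the calibration set

A rule that certifies nothing is never wrong, so sample size must be measured against a requirement of power.

A *procedure* is any measurable, possibly randomized, rule that takes the classifiers and the calibration set and certifies some candidates. It is *valid* if, for every family and distribution, all certified candidates are admissible with probability at least $1-\delta$. Throughout, $\delta\in(0,1)$ and $\gamma\in(0,1/2]$.

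In this subsection the specification is conditional and $\varepsilon\le1/2$. A *target set* is any nonempty $\mathcal T\subseteq[m]\times(0,1]\times[0,\varepsilon)$. A procedure *meets* $\mathcal T$ if the following holds for every family, every distribution and every $(\ell,t,q)\in\mathcal T$: each candidate of classifier $\ell$ with probability $t$ and conditional risk $q$ is certified with probability at least $1-\gamma$.

Let $n^*$ be the least $n$ for which some valid procedure meets $\mathcal T$. Group the targets by classifier and by scale $j\ge1$, and set

$$d_{\ell j}=\inf\big\{t\,\mathrm{kl}(q,\varepsilon):(\ell,t,q)\in\mathcal T,\ 4^{-j}<t\le4^{1-j}\big\}.$$

Empty groups have $d_{\ell j}=\infty$ and contribute zero to the sums below. Put $c_\gamma=2+2\sqrt{\ln(3/\gamma)}$.

**Theorem 3 (Certifiable target sets).**

*(a) There are quotas that form a valid procedure meeting $\mathcal T$ whenever*

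$$\sum_{\ell,j}\exp\Big\{-\big(\sqrt{nd_{\ell j}}-c_\gamma\big)_+^2\Big\}\le\delta. \tag{6}$$

*(b) Let $\delta\le1/8$, and suppose that some valid procedure meets $\mathcal T$ with $n$ samples. Then*

$$\sum_j\exp\Big\{-\big(\sqrt{nd_{\ell j}}+3\big)^2\Big\}\le\delta\qquad\text{for every }\ell. \tag{7}$$

*If all targets have $t\le\bar t<1$, and $\kappa_0:=8\varepsilon\bar t/(1-\bar t)\le4$, then also*

$$\sum_{\ell,j}\exp\Big\{-\big(\sqrt{(1+\kappa_0)nd_{\ell j}}+3\big)^2\Big\}\le\delta. \tag{8}$$

The proof, in Appendix C, gives the quotas explicitly. Part (b) uses only that *some* candidate is certified with probability at least $1/2$ when a target is present. It therefore also covers methods that return a single candidate.

**Corollary 1 (Sharp sample size).** *Let $L=\ln(1/\delta)>9$, and suppose that*

$$n_0=\inf\Big\{\nu>0:\sum_{\ell,j}e^{-\nu d_{\ell j}}\le\delta\Big\}$$

*is finite. Let $\kappa=(\ln m)/L$, or the minimum of this and $\kappa_0$ when (8) applies. Then*

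$$\frac{(1-3/\sqrt L)^2}{1+\kappa}\,n_0\ \le\ n^*\ \le\ \Big\lceil(1+c_\gamma/\sqrt L)^2\,n_0\Big\rceil .$$

For fixed $\gamma$, it follows that $n^*/n_0\to1$ as $\delta\to0$ and $\kappa\to0$, uniformly over target sets. This covers every fixed $m$. It also covers arbitrary $m$ when $\varepsilon\to0$ and $t$ stays away from 1.

**Example 3 (Risk margin of one half).** Take all $\ell$, all $t\ge t_0$ and $q=\varepsilon/2$. Summing over the scales gives

$$\frac{\ln(m/\delta)}{t_0\,\mathrm{kl}(\varepsilon/2,\varepsilon)}\le n_0\le\frac{\ln(3m/\delta)}{t_0\,\mathrm{kl}(\varepsilon/2,\varepsilon)}\le\frac{6.52}{t_0\,\varepsilon}\ln\frac{3m}\delta .$$

This is the conditional counterpart of the size $(7.47/\varepsilon)\ln(1/\delta)$ used in [1].

**Example 4 (Regions of unknown size).** Take all $(\ell,t,q)$ with $4^{-N}<t\le1/2$ and $t\,\mathrm{kl}(q,\varepsilon)\ge d$, where $0<d\le4^{-N}\mathrm{kl}(0,\varepsilon)$. Then $n_0=\ln(mN/\delta)/d$ and $\kappa_0=8\varepsilon$. To leading order, each scale costs as much as one more classifier, and the continuum of thresholds within a scale costs nothing.

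### C. Very large families: beyond the union bound

The factor $1+\kappa$ reflects a real saving. The proportion of unsafe points is common to all classifiers, so it can be estimated without any correction for $m$.

Let $h$ be any specification. A *table* is a distribution $P$ on $\{\mathrm{in},\mathrm{out}\}\times\{+1,-1\}$. Every candidate has a true table and an empirical table $\hat P$. Let $\mathcal B$ be the set of tables with $P(\mathrm{in},-1)>h(P(\mathrm{in},+1))$. Let $D_y(Q\|P)$ be the relative entropy between the label marginals.

The *table rule* certifies a candidate unless some $P\in\mathcal B$ satisfies both

$$nD_y(\hat P\|P)\le\ln\frac4\delta,\qquad nD(\hat P\|P)\le\Big(\sqrt{\ln\tfrac{2m}\delta}+2\Big)^2+3\ln(2n+2). \tag{9}$$

Fix $s,u\ge0$ with $s+u\le1$ and $u<h(s)$. Let $\mathcal Q$ be the set of tables with $Q(\mathrm{in},+1)=s$ and $Q(\mathrm{in},-1)=u$. Now let $n^*$ be the least $n$ for which a valid procedure certifies each candidate with masses $(s,u)$ with probability at least $1-\gamma$, for every family and distribution.

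**Theorem 4 (Optimal constant for large families).** *The table rule is valid for all $n,m,\delta$. If $h,s,u,\gamma$ are fixed, $\delta\to0$ and $\ln m/\ln(1/\delta)\to\mu\in[0,\infty)$, then*

$$\frac{n^*}{\ln(1/\delta)}\ \longrightarrow\ c^*(\mu):=\sup_{Q\in\mathcal Q,\ P\in\mathcal B}\ \min\Big\{\frac1{D_y(Q\|P)},\ \frac{1+\mu}{D(Q\|P)}\Big\},$$

*and the table rule attains this limit.*

The proof is in Appendix D.

**Remark 2 (Comparison with the union bound).** Suppose the classifiers are calibrated separately, at levels that sum to $\delta$, as in [1]. One level is at most $\delta/m$. Theorem 4 for a single classifier then shows that the constant is at least $(1+\mu)c^*(0)$, where $c^*(0)=1/\inf D$.

On the other hand, compactness and lower semicontinuity give

$$\limsup_{\mu\to\infty}\frac{c^*(\mu)}{1+\mu}\le\frac1{\min\{D(Q\|P):Q\in\mathcal Q,\ P\in\overline{\mathcal B},\ D_y(Q\|P)=0\}}, \tag{10}$$

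with $\min\emptyset=\infty$. Let $s>0$. By the chain rule, for a given $Q$ the minimizer of $D$ over $\overline{\mathcal B}$ is as follows. For (1), it raises the unsafe inside cell to $\varepsilon$ and rescales the other three cells. For (2), it raises the inside risk to $\varepsilon$ and leaves the outside cells unchanged. Both operations change the label marginal. The right side of (10) is therefore smaller than $c^*(0)$, and the union bound is strictly suboptimal for all large $\mu$.

## IV. A Numerical Illustration

Take $\varepsilon=0.05$, $\delta=10^{-6}$ and $m=9$, the size of the hyperparameter grid in the platooning study of [1]. In Example 2 we may take $c=39$ and $z=0.96$, since $0.95+0.05\cdot0.96^{40}<0.96$. Also $9\cdot0.96^{393}<10^{-6}$.

Hence, with confidence $1-10^{-6}$, every candidate with $J\ge393+39U$ has conditional risk at most 5%. A region with 10 unsafe and 783 safe points qualifies. For a region of probability $0.4$, guarantee (1) alone bounds the conditional risk by 12.5%.

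For Theorem 4, take the joint specification with $\varepsilon=0.05$ and $(s,u)=(0.94,0.04)$. The union bound needs asymptotically at least $\ln(m/\delta)/\mathrm{kl}(0.04,0.05)>887\ln(m/\delta)$ samples.

In (10), the common probability $p$ of an unsafe label lies in $[0.05,0.06]$. The function $p\,\mathrm{kl}(0.04/p,0.05/p)$ is decreasing, so

$$D\ge p\,\mathrm{kl}(0.04/p,\,0.05/p)\ge0.04\ln0.8+0.02\ln2>1/203 .$$

For large $\mu$, the table rule therefore needs asymptotically fewer than $203\ln(m/\delta)$ samples, less than a quarter as many.

## V. Conclusions

A quota of safe points turns the regions of [1] into regions with a conditional guarantee, whose confidence over a finite family is an explicit product. Such rules use the smallest possible calibration set, to leading order, whenever $\delta$ and $\kappa$ are small. For very large families, estimating the class proportion only once gives a further saving, and Theorem 4 shows that no additional first-order saving is possible.

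We have not determined the second-order terms, which matter at moderate confidence levels. Theorem 4 concerns a fixed target, and a version uniform over target sets remains open.

## Appendix

### A. Property 1 and Theorem 1

*Proof of Property 1.* Write $s(\rho),u(\rho)$ for the masses of $S(\rho)$, and $s(\rho^-),u(\rho^-)$ for their left limits. Let $p=\Pr\{y=-1\}$ and $\xi=\bar\rho(x)$, and let $\vartheta$ be an independent uniform variable. Set

$$Z=\begin{cases}(1-\vartheta)s(\xi)+\vartheta s(\xi^-),&y=+1,\\ 1-(1-\vartheta)u(\xi)-\vartheta u(\xi^-),&y=-1.\end{cases}$$

By the randomized probability integral transform, $Z$ is uniform on $(0,1-p)$ given $y=+1$, and on $(1-p,1)$ given $y=-1$. So $Z$ is uniform on $(0,1)$.

For fixed $\rho$, the event $\{y=+1,\xi>\rho\}$ is contained in $\{Z\le s(\rho)\}$, and both have probability $s(\rho)$. It therefore equals $\{Z<s(\rho)\}$ almost surely, simultaneously for all rational $\rho$. Increasing unions along rationals decreasing to $\rho$ extend this to every $\rho\in[-\infty,\infty)$. The unsafe case is symmetric. ∎

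*Proof of Theorem 1.* Suppose that a candidate with masses $s,u$ is certified and inadmissible. Then $s+h(s)<s+u\le1$, and Property 1 gives

$$N_+(s)=J\ge a_U=a_{N_-(u)}\ge a_{N_-(h(s))}. \tag{11}$$

So the event in (3) occurs. This proves the bound in (i).

For sharpness, let $0<\eta<1-h(0)$, and let $s_\eta$ solve $s+h(s)+\eta=1$. Take $x=Z$ uniform on $(0,1)$, and declare it safe exactly when $x<s_\eta$. For $0<\sigma\le s_\eta$, put

$$C_\sigma=(0,\sigma)\cup(1-\eta-h(\sigma),1),\qquad \bar\rho(x)=-\inf\big(\{\sigma:x\in C_\sigma\}\cup\{s_\eta\}\big).$$

By continuity of $h$, the nonempty candidates are the sets $C_\sigma$ and $\mathcal X$. Each has $u=h(s)+\eta$. Thus $\hat S$ is inadmissible whenever some $C_\sigma$ is certified.

Almost surely, no $Z_i$ equals $1-h(\sigma)$ for a rational $\sigma\in[0,1]$. If the event in (3) occurs at some $s$, it then also occurs at a rational $\sigma>0$: take $\sigma$ slightly below $s$ if $s>0$, and close to 0 if $s=0$. For all small $\eta$ we have $\sigma<s_\eta$ and $N_-(h(\sigma)+\eta)=N_-(h(\sigma))$, so $C_\sigma$ is certified. Fatou's lemma, as $\eta\downarrow0$, completes (i).

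In (ii), the event in (3) is $\{N_-(\varepsilon)\le r-1\}$, and the certified candidates are those with $U\le r-1$.

For (iii), define

$$(\tau_i,b_i)=\begin{cases}(Z_i/(1-\varepsilon),\,0),&Z_i<1-\varepsilon,\\ ((1-Z_i)/\varepsilon,\,1),&\text{otherwise.}\end{cases} \tag{12}$$

Then $\tau_i$ is uniform and $b_i$ is an independent Bernoulli$(\varepsilon)$ variable. Write $s=(1-\varepsilon)\tau$, so that $h(s)=\varepsilon\tau$ and the range in (3) is $0\le\tau<1$. The counts $N_+(s)$ and $N_-(h(s))$ are the numbers of zeros and ones among the $b_i$ with $\tau_i<\tau$. Ordering the $b_i$ by $\tau_i$ gives (4). ∎

### B. Theorem 2

Let $F_\ell$ be the event that classifier $\ell$ certifies an inadmissible candidate. Put $G=F_2\cup\dots\cup F_m$ and $\pi_\ell=\pi_n(a^{(\ell)})$. By induction, it suffices to prove

$$\Pr(F_1^c\cap G^c)\ge(1-\pi_1)\Pr(G^c). \tag{13}$$

Construct $(\tau_i,b_i)$ by (12) for the first classifier, and let $V_k$ be the corresponding walk. With $p=\Pr\{y=-1\}$, put

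$$\tau^*=\min\Big\{\frac{1-p}{1-\varepsilon},\frac p\varepsilon\Big\},\qquad I=\{i:\tau_i<\tau^*\}.$$

For $i\in I$, Property 1 with $S=\mathcal X$ shows that $b_i=1$ exactly when $y_i=-1$. An inadmissible candidate has $s\le1-p$ and $h(s)<p$, so $s/(1-\varepsilon)\le\tau^*$. By (11), almost surely

$$F_1\subseteq F':=\{k-V_k\ge a^{(1)}_{V_k}\text{ for some }k\le|I|\}.$$

Let $O_i=(\bar\rho_1(x_i),\dots,\bar\rho_m(x_i),y_i)$. The law of $(\tau_i,b_i,O_i)$ can be generated as follows. Draw $\tau_i$. Draw $O_i^0$ and $O_i^1$ from the conditional laws of $O_i$ given $(\tau_i,0)$ and $(\tau_i,1)$. Then draw $b_i$ independently and set $O_i=O_i^{b_i}$.

Let $\mathcal G$ be generated by all the $\tau_i,O_i^0,O_i^1$ and by the $b_i$ with $i\notin I$. Given $\mathcal G$, the remaining $b_i$ are i.i.d. Bernoulli$(\varepsilon)$, so $\Pr(F'\mid\mathcal G)\le\pi_1$.

For $i\in I$, changing $b_i$ from 0 to 1 deletes a safe observation and inserts an unsafe one. Wherever these two observations lie, no candidate of any classifier gains a safe point or loses an unsafe one. Admissibility does not depend on the sample. Hence $G^c$ is increasing in $(b_i)_{i\in I}$, and so is $F'^c$. Harris' inequality gives

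$$\Pr(F'^c\cap G^c\mid\mathcal G)\ge(1-\pi_1)\Pr(G^c\mid\mathcal G).$$

Taking expectations proves (13).

For sharpness, let $k^*\ge1$ bound all the finite numbers $a^{(\ell)}_v+v$. A walk that meets a quota does so by step $k^*$, so $\pi_\ell$ is constant for $n\ge k^*$.

Let $x$ be uniform on $(0,m)$, with an independent label that is unsafe with probability $\varepsilon'>\varepsilon$. Let $\bar\rho_\ell(x)=x\,\mathbf 1\{\ell-1<x<\ell\}$. Every candidate of positive probability is inadmissible. If each unit interval receives at least $k^*$ points, the first $k^*$ steps of the $m$ walks are independent. Letting $\varepsilon'\downarrow\varepsilon$, the worst-case failure probability is at least

$$\big(1-m\mathrm B(k^*-1;n,1/m)\big)\Big(1-\prod_\ell(1-\pi_\ell)\Big).$$

The first factor tends to 1. ∎

### C. Theorem 3 and Corollary 1

**Lemma 1.** *For $0<q\le z\le\varepsilon\le1/2$,*

$$\sqrt{\mathrm{kl}(q,\varepsilon)}\le\sqrt{\mathrm{kl}(z,q)}+\sqrt{\mathrm{kl}(z,\varepsilon)} .$$

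*Proof.* Let $\omega(x)=1/(x(1-x))$, which decreases on $(0,1/2]$. Since $\mathrm{kl}(a,b)=\int_a^b(x-a)\omega(x)\,dx$,

$$\mathrm{kl}(q,\varepsilon)=\int_q^z(x-q)\omega(x)\,dx+\mathrm{kl}(z,\varepsilon)+(z-q)\int_z^\varepsilon\omega .$$

The first term is at most $\int_q^z(z-x)\omega(x)\,dx=\mathrm{kl}(z,q)$. Moreover,

$$(z-q)^2\le\frac{2\,\mathrm{kl}(z,q)}{\omega(z)},\qquad \Big(\int_z^\varepsilon\omega\Big)^2=2\int_z^\varepsilon\omega(x)\Big(\int_z^x\omega\Big)dx\le2\omega(z)\,\mathrm{kl}(z,\varepsilon).$$

So the last term is at most $2\sqrt{\mathrm{kl}(z,q)\,\mathrm{kl}(z,\varepsilon)}$. ∎

*Proof of Theorem 3(a).*

**Step 1: the quotas.** By (6), $\sqrt{nd_{\ell j}}>c_\gamma$ for all $\ell,j$. Put

$$L_{\ell j}=(\sqrt{nd_{\ell j}}-c_\gamma)^2,\qquad A_{\ell j}=(\sqrt{L_{\ell j}}+2)^2,\qquad \mathcal K_j=(n4^{-j-1},\,9n4^{-j}].$$

Call a pair of integers $(k,v)$, with $1\le k\le n$ and $0\le v\le\varepsilon k$, *good for $\ell$* if, for some $j$,

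$$k\in\mathcal K_j\quad\text{and}\quad k\,\mathrm{kl}(v/k,\varepsilon)\ge A_{\ell j}.$$

Define

$$a^{(\ell)}_v=\min\{k-w:(k,w)\text{ is good for }\ell,\ w\ge v\},\qquad\min\emptyset=\infty .$$

This is a quota with $a^{(\ell)}_0\ge1$. It certifies every candidate for which $(J+U,U)$ is good.

**Step 2: validity.** Suppose that the walk in (4) meets this quota at step $k'$. Then $V_{k'}\le w$ and $k'-V_{k'}\ge k-w$ for some good $(k,w)$. Both $V_i$ and $i-V_i$ are nondecreasing, so $V_k\le w$ whether $k\le k'$ or $k>k'$. Thus $(k,V_k)$ is good.

Fix a nonempty group $(\ell,j)$ and write $A=A_{\ell j}\ge4$. Consider a block $(1-1/A)k_1<k\le k_1$, and the event that some $k$ in it has $V_k\le\varepsilon k$ and $k\,\mathrm{kl}(V_k/k,\varepsilon)\ge A$.

This event is empty unless there is $z\in[0,\varepsilon)$ with $k_1\mathrm{kl}(z,\varepsilon)=A$. In that case it forces $V_k\le zk$, and hence

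$$\Big(\frac z\varepsilon\Big)^{V_k}\Big(\frac{1-z}{1-\varepsilon}\Big)^{k-V_k}\ge e^{k\,\mathrm{kl}(z,\varepsilon)}\ge e^{A-1},$$

with $0^0=1$. The left side is a martingale, so the event has probability at most $e^{1-A}$.

The window $\mathcal K_j$ is covered by $\lceil A\ln36\rceil\le4A$ blocks. Since $4e(x+2)^2\le e^{4x+4}$ for $x\ge0$, their total probability is at most $4eAe^{-A}\le e^{-L_{\ell j}}$. Summing over $\ell$ and $j$ gives $\sum_\ell\pi_n(a^{(\ell)})\le\delta$. Validity follows from Theorem 2.

**Step 3: power.** Consider a candidate that realizes a target $(\ell,t,q)$ of scale $j$. Put $g=\ln(3/\gamma)$, $K=J+U$ and $\hat q=U/K$. By construction,

$$\sqrt{nt\,\mathrm{kl}(q,\varepsilon)}\ge\sqrt{A_{\ell j}}+2\sqrt g .$$

Since $\mathrm{kl}(q,\varepsilon)\le\ln2<1$, also $\sqrt{nt}\ge2\sqrt g$.

Apply Chernoff's bound to $K\sim\mathrm{Bin}(n,t)$ and, given $K$, to $U\sim\mathrm{Bin}(K,q)$. With probability at least $1-3e^{-g}=1-\gamma$, both of the following hold:

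- $|\sqrt K-\sqrt{nt}|\le\sqrt g$;
- either $\hat q\le q$ or $K\,\mathrm{kl}(\hat q,q)\le g$.

The first gives $K\in[nt/4,9nt/4]\subseteq\mathcal K_j$ and $\sqrt{K\,\mathrm{kl}(q,\varepsilon)}\ge\sqrt{A_{\ell j}}+\sqrt g$. If $\hat q\le q$, the pair $(K,U)$ is therefore good.

Otherwise $q>0$. Lemma 1 with $z=\varepsilon$ gives $K\,\mathrm{kl}(\varepsilon,q)>g$, so $\hat q<\varepsilon$. Lemma 1 with $z=\hat q$ then gives $K\,\mathrm{kl}(\hat q,\varepsilon)\ge A_{\ell j}$. Again $(K,U)$ is good. ∎

The lower bound rests on the next lemma. The symbols $E_i$ and $\mathrm{Var}_i$ refer to $n$ independent observations from $P_i$.

**Lemma 2.** *Let finitely many laws $P_i\ne P_0$ have densities at most 2 with respect to $P_0$. Let $\Lambda_i$ be the likelihood ratio of $n$ observations, and $H_i=nD(P_i\|P_0)$. Suppose that a $\sigma$-field $\mathcal G$ satisfies $E_0[\Lambda_i\mid\mathcal G]=1$ and*

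$$\mathrm{Var}_0\Big(\sum_iW_i\ \Big|\ \mathcal G\Big)\le5\sum_iE_0[W_i^2\mid\mathcal G] \tag{14}$$

*whenever each $W_i$ is a bounded function of $\Lambda_i$. If a test $\varphi\in[0,1]$ has $E_0\varphi\le\delta\le1/8$ and $E_i\varphi\ge1/2$ for all $i$, then*

$$\sum_i\exp\{-(\sqrt{H_i}+3)^2\}\le\delta .$$

*Proof.* On $[0,2]$ we have $x\ln^2x\le4(x\ln x-x+1)$. Indeed, the right side minus the left vanishes at 1 and has derivative $(2-\ln x)\ln x$. Hence $\mathrm{Var}_i(\ln\Lambda_i)\le4H_i$.

Put $A_i=H_i+4\sqrt{H_i}$. By Chebyshev's inequality, $\Lambda_i>e^{A_i}$ has probability at most $1/4$ under $P_i$. Let

$$W_i=e^{-A_i}\Lambda_i\mathbf 1\{\Lambda_i\le e^{A_i}\},\qquad W=\sum_iW_i,\qquad \Sigma=\sum_ie^{-A_i}.$$

A change of measure gives $E_0[\varphi W]\ge\Sigma/4$. Also $E_0[W\mid\mathcal G]\le\Sigma$. Since $W_i^2\le W_i$, (14) gives $\mathrm{Var}_0(W\mid\mathcal G)\le5\Sigma$. Applying Cauchy–Schwarz to $\varphi\,(W-E_0[W\mid\mathcal G])$, we obtain

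$$\Sigma/4\le\delta\Sigma+\sqrt{5\delta\Sigma}.$$

Thus $\Sigma\le320\delta\le e^6\delta$. Finally, $(\sqrt{H_i}+3)^2\ge A_i+6$. ∎

*Proof of Theorem 3(b).* Take $\mathcal X=(0,1)^m$ and $\bar\rho_\ell(x)=-\ln x^{(\ell)}$. The candidates are the sets $\{x^{(\ell)}<t\}$ with $0<t\le1$. Let $\varphi$ be the probability, given the sample, that the procedure certifies at least one candidate.

Under each law $P_0$ below, every candidate has positive probability and conditional risk at least $\varepsilon$. Turning each safe label into an unsafe one with probability $\eta$ makes all candidates inadmissible. Validity and the limit $\eta\downarrow0$ give $E_0\varphi\le\delta$.

Choose finitely many targets, at most one from each group $(\ell,j)$. For each we construct a law $P_i$ that realizes it, so that $E_i\varphi\ge1/2$. It then suffices to apply Lemma 2 and take the supremum over these choices.

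**Inequality (7).** Use targets with a single index $\ell$. Under $P_0$, let $x$ be uniform, with an independent label that is unsafe with probability $\varepsilon$. For a target $(\ell,t,q)$, obtain $P_i$ by changing this probability to $q$ on $\{x^{(\ell)}<t\}$. The density is at most 2, and $H_i=nt\,\mathrm{kl}(q,\varepsilon)$. Take $\mathcal G$ trivial.

The ratio $\Lambda_i$ is a function of the $n$ copies of $\xi_t=y\,\mathbf 1\{x^{(\ell)}<t\}$. Let $t'<t$ and $\theta=t'/t$. Under $P_0$ and given $\xi_t$, the variable $\xi_{t'}$ equals $\xi_t$ with probability $\theta$, and is 0 otherwise. For any function $\psi$, normalized so that $\psi(0)=0$, this gives

$$E[\psi(\xi_{t'})\mid\xi_t]=\theta\psi(\xi_t),\qquad \mathrm{Var}\,\psi(\xi_{t'})\ge\theta\,\mathrm{Var}\,\psi(\xi_t).$$

So the maximal correlation of $\xi_t$ and $\xi_{t'}$ is at most $\sqrt\theta$. By tensorization, functions of the likelihood ratios at scales $j\ne j'$ have correlation at most $2^{1-|j-j'|}$ in absolute value. Together with the diagonal, these bounds have row sums at most 5. This proves (14), and (7) follows.

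**Inequality (8).** Under $P_0$, let each $x^{(\ell)}$ be uniform, with $\Pr\{y=-1\mid x^{(\ell)}\}$ equal to $\varepsilon$ below $\bar t$ and to $1/2$ above it. Let the coordinates be independent given $y$.

For a target $(\ell,t,q)$, put $\Delta=\varepsilon-q$ and consider the table of $\{x^{(\ell)}<t\}$. Define $P_i$ by a density that is constant on each of the four cells and moves

- mass $t\Delta$ from $(\mathrm{in},-1)$ to $(\mathrm{out},-1)$;
- mass $t\Delta$ from $(\mathrm{out},+1)$ to $(\mathrm{in},+1)$.

Each outside cell has $P_0$-mass at least $(1-\bar t)/2\ge t\Delta$, because $\kappa_0\le4$. So the density lies in $[0,2]$. The candidate now has probability $t$ and risk $q$, and the label marginal is unchanged.

Bound the contribution of the outside cells by $\ln x\le x-1$, and use $\mathrm{kl}(q,\varepsilon)\ge\Delta^2/(2\varepsilon)$. This gives

$$D(P_i\|P_0)\le t\,\mathrm{kl}(q,\varepsilon)+\frac{4t^2\Delta^2}{1-\bar t}\le(1+\kappa_0)\,t\,\mathrm{kl}(q,\varepsilon).$$

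Let $\mathcal G$ be generated by the labels. Then $E_0[\Lambda_i\mid\mathcal G]=1$. Given $\mathcal G$, ratios that belong to different classifiers are independent. Given its label, each coordinate has constant density on $(0,\bar t)$, so the preceding correlation bound holds conditionally within each classifier. This proves (14), and (8) follows. ∎

*Proof of Corollary 1.* By monotone convergence, $\sum e^{-n_0d_{\ell j}}\le\delta$, so $n_0d_{\ell j}\ge L$. If $n\ge(1+c_\gamma/\sqrt L)^2n_0$, then $\sqrt{nd_{\ell j}}-c_\gamma\ge\sqrt{n_0d_{\ell j}}$, and (6) holds.

For the lower bound, put $\nu=n^*(1-3/\sqrt L)^{-2}$. Every term of (7) is at most $\delta$, so $\sqrt{n^*d_{\ell j}}+3\ge\sqrt L$. This implies $(\sqrt{n^*d_{\ell j}}+3)^2\le\nu d_{\ell j}$. Hence $\sum_je^{-\nu d_{\ell j}}\le\delta$ for each $\ell$, and $\nu d_{\ell j}\ge L$.

Multiplying $\nu$ by $1+(\ln m)/L$ divides every term by at least $m$. Therefore $n_0\le(1+(\ln m)/L)\nu$. The same argument applied to (8) gives directly $n_0\le(1+\kappa_0)\nu$. ∎

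### D. Theorem 4

Write $L=\ln(1/\delta)$. The compact sets $\mathcal Q$ and $\overline{\mathcal B}$ are disjoint, and $\mathcal B$ contains a table with full support. So $0<c^*(\mu)<\infty$.

**Step 1: validity.** We show that, with probability at least $1-\delta$, the true table $P$ of every candidate satisfies (9). Let $n_y$ be the number of points with label $y$. The chain rule gives

$$nD(\hat P\|P)=nD_y(\hat P\|P)+\sum_{y=\pm1}n_y\,\mathrm{kl}\big(\hat P(\mathrm{in}\mid y),P(\mathrm{in}\mid y)\big), \tag{15}$$

where terms with $n_y=0$ vanish. The first term is the same for all candidates, and exceeds $g$ with probability at most $2e^{-g}$. So the first condition in (9) fails with probability at most $\delta/2$.

Fix one classifier and condition on the labels. By Property 1, the last two terms of (15) are bounded, uniformly over its candidates, by independent variables of the form

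$$R=\sup_z\,k\,\mathrm{kl}(N(z)/k,z),$$

where $N(z)$ counts how many of $k\le n$ independent uniform variables lie below $z$.

Fix $g>0$ and $1\le i\le k$. The values $z<i/k$ with $k\,\mathrm{kl}(i/k,z)>g$ form an interval $[0,z_i)$. If $N(z)=i$ somewhere in it, then $N(z_i)\ge i$, which has probability at most $e^{-g}$. The values $z>i/k$, for $0\le i<k$, are treated symmetrically. Thus $\Pr\{R>g\}\le(2n+2)e^{-g}$.

The supremum of (15) over the candidates of this classifier is therefore stochastically dominated by $3\ln(2n+2)$ plus a sum of three independent standard exponentials. That sum exceeds $A=(\sqrt{\ln(2m/\delta)}+2)^2$ with probability

$$(1+A+A^2/2)e^{-A}\le\delta/(2m).$$

Summing over the classifiers proves validity.

**Step 2: upper bound.** Let $c>c'>c^*(\mu)$. We claim that $\mathcal Q$ has a neighbourhood in which no table $\hat P$ admits a $P\in\mathcal B$ with

$$D_y(\hat P\|P)\le1/c',\qquad D(\hat P\|P)\le(1+\mu)/c'.$$

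Otherwise, compactness and lower semicontinuity would give $Q\in\mathcal Q$ and $P\in\overline{\mathcal B}$ satisfying both inequalities. As $D(Q\|P)$ is finite, both divergences are continuous in their second argument at $P$. Approximating $P$ from within $\mathcal B$ would give $c^*(\mu)\ge c'$, a contradiction.

For $n=\lceil cL\rceil$, the thresholds in (9), divided by $n$, tend to $1/c$ and $(1+\mu)/c$. So, for small $\delta$, a candidate is certified whenever its empirical table lies in this neighbourhood. If its true table is in $\mathcal Q$, this has probability tending to 1, uniformly.

**Step 3: lower bound.** Let $0<c<c^*(\mu)$. Choose $Q\in\mathcal Q$, $P\in\mathcal B$ and $\zeta>0$ with

$$cD_y(Q\|P)<1-\zeta,\qquad cD(Q\|P)<1+\mu-\zeta .$$

Suppose that $n^*\le cL$ along a sequence $\delta\to0$. Extra samples can be ignored, so we may take $n=\lfloor cL\rfloor$.

Let $\mathcal X=\{0,1\}^m$ and $\bar\rho_\ell(x)=x^{(\ell)}$, and identify 1 with "in". Under $P_0$, the label has the marginal of $P$, and given $y$ the coordinates are independent with law $P(\cdot\mid y)$. Under $P_\ell$, the pair $(x^{(\ell)},y)$ has law $Q$, and the other coordinates are generated from $y$ as before.

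Let $\varphi$ be the probability, given the sample, that some set $\{x^{(\ell)}=1\}$ is certified. Then $E_0\varphi\le\delta$, and $E_\ell\varphi\ge1/2$ for every $\ell\in[m]$.

The likelihood ratio of the sample under $P_\ell$ factors as $YC_\ell$. Here $Y$ is the ratio of the labels, and $C_\ell$ is the conditional ratio of the $\ell$th coordinates. The uniform mixture of the $m$ sample laws has ratio

$$\bar\Lambda=\frac Ym\sum_kC_k .$$

Under $P_\ell$, each $C_k$ with $k\ne\ell$ has mean 1, so $m^{-1}\sum_{k\ne\ell}C_k\le8$ with probability at least $7/8$. By the law of large numbers, both $Y$ and $YC_\ell/m$ are at most $e^{(1-\zeta)L}$ with probability tending to 1. These probabilities do not depend on $\ell$.

Under the mixture, $\bar\Lambda\le9e^{(1-\zeta)L}$ therefore holds with probability at least $7/8-o(1)$. Consequently,

$$\frac12\le E_0[\varphi\bar\Lambda]\le9e^{(1-\zeta)L}\delta+\frac18+o(1)=\frac18+o(1),$$

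a contradiction. ∎
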